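\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\setenumerate{label=\textup{(\alph*)},nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EN}{\hat{\mathbb{E}}_N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\hS}{\hat{\mathscr{S}}_N}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Vad}{V_{\mathrm{ad}}}
\newcommand{\Wad}{W_{\mathrm{ad}}}
\newcommand{\wpone}{w.p.~$1$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Law of the Iterated Logarithm for Monte Carlo Estimators in
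Risk-Neutral PDE-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract.}
We determine the exact almost sure asymptotics of the sample average
approximation (SAA) for nonconvex risk-neutral problems constrained by partial
differential equations (PDEs). Our main result is a law of the iterated
logarithm for the SAA objective function in the sense of epiconvergence. It
needs no entropy condition, no uniqueness of solutions, and no second-order
condition. It identifies all accumulation points of the rescaled error of the
SAA optimal value, and the critical tolerance above which approximate SAA
solutions recover the whole solution set. We also obtain sharp almost sure
rates and a limit distribution for SAA solutions. The proofs use a
deterministic, finite dimensional subset of the feasible set. The results apply
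to semilinear and Burgers control problems, and a counterexample shows that the
smoothness we add to the known consistency theorem cannot be reduced.

\medskip\noindent\textbf{AMS subject classifications.}
65C05, 90C15, 60F15, 35R60, 90C48\par}

\section{Introduction}
\label{sec:intro}

When the coefficients or loads of a partial differential equation (PDE) are
uncertain, a control is often chosen to minimize an expected cost. Such a
risk-neutral problem is posed in a function space, and it is generally
nonconvex if the PDE is nonlinear. The sample average approximation (SAA)
replaces the expectation with a mean over $N$ independent samples. The optimal
value $\hat\vartheta_N^*$ and the solution set $\hS$ of the SAA problem are
Monte Carlo estimators of the optimal value $\vartheta^*$ and the solution set
$\sS$ of the risk-neutral problem.

Milz \cite[Thm.~3.10]{Milz2022} proved a strong law of large numbers for these
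estimators. If the control cost is strongly convex and the gradient of the
parameterized objective function has the form $K[M(u,\xi)]$, where $K$ is a
compact operator and $M$ has an integrable bound, then with probability one,
\begin{equation}
\label{eq:consistency}
\hat\vartheta_N^*\to\vartheta^*
\quad\text{and}\quad
\D(\hS,\sS)=\sup_{u\in\hS}\dist(u,\sS)\to0 .
\end{equation}
The result has since been extended to risk-averse problems and approximate
solutions \cite{MilzSurowiec} and to stationary points \cite{MilzStationary}.
These theorems give no rate. They are also one-sided: if there are several
solutions, they do not say which of them the SAA method finds.

Quantitative results for nonconvex control problems are based on the metric
entropy of a compact set. This leads to sample size estimates whose exponents
grow with the dimension $d$ of the physical domain
\cite{MilzUlbrich,MilzWalter}. The entropy integral of the unit ball of $H^1$
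in $L^2$ is finite only for $d=1$. In this case, which arises for ordinary
differential equations, mean rates of order $N^{-1/2}$ \cite{MelnikovMilz} and
central limit theorems \cite{JaveedMilz,Aronna} are available. Convex problems
are treated in \cite{RoemischSurowiec,MilzConvex,LiuTong}, in the last two
without entropy conditions. Closest to our work are the almost sure rates of
Banholzer, Fliege, and Werner \cite{Banholzer}, who apply the law of the
iterated logarithm (LIL) to stochastic programs with compact, finite
dimensional feasible sets. Rates that follow from uniform bounds on the
empirical process are also studied in \cite{Nguyen}.

We sharpen \eqref{eq:consistency} to an LIL with exact constants, for an
arbitrary compact operator $K$ and an arbitrary solution set. Let $J(u,\xi)$ be
the parameterized objective function, let $\sd$ denote the standard deviation,
and define
\begin{equation}
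\label{eq:constants}
\begin{aligned}
a_N&=\Big(\frac{2\ln\ln N}{N}\Big)^{1/2},
&\sigma_{\max}&=\max_{u\in\sS}\,\sd J(u,\xi),\\
\sigma_{\mathrm{mix}}&=\min_{\nu}\,\sd\int_{\sS}J(u,\xi)\,\mathrm{d}\nu(u),
\qquad
&\Delta&=\max_{u,v\in\sS}\,\sd\big(J(u,\xi)-J(v,\xi)\big),
\end{aligned}
\end{equation}
where $\nu$ ranges over the probability measures on $\sS$. We show that the
following statements hold with probability one.
\begin{itemize}[leftmargin=*]
\item The accumulation points of $(\hat\vartheta_N^*-\vartheta^*)/a_N$ form the
interval $[-\sigma_{\max},\sigma_{\mathrm{mix}}]$.
\item The sets of $ca_N$-optimal SAA solutions converge to $\sS$ in the
Hausdorff distance if $c>\Delta$, and they do not if $c<\Delta$. If $\Delta>0$,
then no sequence of exact SAA solutions converges.
\item If the objective function grows with order $\gamma\ge2$ away from $\sS$
and the gradients have a square integrable Lipschitz constant, then
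$\D(\hS,\sS)=O(a_N^{1/(\gamma-1)})$. This order is optimal. For a class of
smooth problems with $\gamma=2$, which may have a continuum of solutions, we
compute $\limsup\D(\hS,\sS)/a_N$.
\end{itemize}
The first two statements follow from a description of all epigraphical limits
of the rescaled SAA objective functions (Theorem~\ref{thm:main}). The same
argument shows that Shapiro's limit theorem for optimal values
\cite{Shapiro1991} holds here without an entropy condition, and it gives the
limit distribution of the SAA solutions on $\sS$.

It suffices to add two hypotheses to those of \cite{Milz2022}: finite second
moments, and Lipschitz continuity of $M(\cdot,\xi)$ with an integrable constant.
A second moment is needed already for the scalar LIL. If Lipschitz continuity
is replaced by any weaker modulus of continuity, then both limits in
\eqref{eq:consistency} can be approached arbitrarily slowly
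(Appendix~\ref{sec:slow}). Our main theorem is stated under a more general
convexity condition, which requires neither differentiability nor a compact
operator.

Our approach follows the idea in \cite{Milz2022} of comparing the two problems
on a deterministic subset of the feasible set. Our subset is a Lipschitz image
of a finite dimensional set. It need not contain the SAA solutions, but
restricting the SAA problem to it changes the optimal value by only
$O((\ln N)^2/N)$. Its construction combines the finite dimensional reduction of
variational problems (see, e.g., \cite{Amann}) with proximal convexification
\cite{Bertsekas}. The resulting strongly convex subproblems are estimated
through their gradient errors, in the spirit of \cite{MilzConvex}. Estimating a
set of minimizers by approximate minimizers is a known device in econometrics
\cite{CHT}, and epigraphical limits in distribution of rescaled stochastic
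programs are studied in \cite{Pflug}.

\subsection*{Outline}
Section~\ref{sec:notation} collects notation and two tools from probability.
Section~\ref{sec:problem} states the assumptions, constructs the finite
dimensional subset, and proves the limit theorems. In
section~\ref{sec:examples}, we verify the assumptions for the three control
problems of \cite{Milz2022} and compute all constants for a problem with a
circle of solutions. Section~\ref{sec:discussion} describes the limitations of
the results.

\section{Notation and Preliminaries}
\label{sec:notation}

The control space $U$ is a real, separable Hilbert space with inner product
$(\cdot,\cdot)$ and norm $\|\cdot\|$. For sets $A_1,A_2\subset U$, we write
$\D(A_1,A_2)=\sup_{u\in A_1}\dist(u,A_2)$. Their Hausdorff distance is the
larger of $\D(A_1,A_2)$ and $\D(A_2,A_1)$. The function $I_A$ equals zero on
$A$ and $\infty$ elsewhere, and $\partial$ denotes Clarke's subdifferential or
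that of convex analysis. For a compact metric space $W$ and a separable Banach
space $H$, the space $C(W;H)$ of continuous mappings carries the supremum norm,
and $C(W)=C(W;\R)$. The letter $c$ denotes constants that may change from line
to line.

The random elements $\xi,\xi^1,\xi^2,\ldots$ are independent and identically
distributed (i.i.d.), are defined on a complete probability space, and take
values in a complete, separable metric space $\Xi$. We also use $\xi$ for
points of $\Xi$. We write $\EN[g]=(1/N)\sum_{i=1}^Ng(\xi^i)$, and ``\wpone''
stands for ``with probability one.'' A Carath\'eodory mapping is continuous in
its first argument and measurable in its second. The sequence $(a_N)_{N\ge3}$
is defined in \eqref{eq:constants}.

We use the compact LIL in Banach spaces and Bernstein's inequality in Hilbert
spaces.

\begin{theorem}[{\cite{Kuelbs}; see also \cite[Chap.~8]{LT}}]
\label{thm:kuelbs}
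Let $X,X_1,X_2,\ldots$ be i.i.d.\ random elements of a separable Banach space
with $\E[X]=0$ and $\E[\|X\|^2]<\infty$. Let
$T_N=(Na_N)^{-1}\sum_{i=1}^NX_i$. If $T_N\to0$ in probability, then \wpone, the
sequence $(T_N)$ is relatively compact and its set of accumulation points is
$\{\,\E[\eta X]\colon\E[\eta^2]\le1\,\}$, where $\eta$ is real-valued.
\end{theorem}

\begin{theorem}[{see \cite[Thm.~3.4]{Pinelis}}]
\label{thm:pinelis}
Let $Y_1,\ldots,Y_n$ be independent, mean-zero random elements of $U$ with
$\|Y_i\|\le b$ and $\sum_{i=1}^n\E[\|Y_i\|^2]\le v$. Then for all $t>0$,
\[
P\Big(\max_{N\le n}\Big\|\sum_{i=1}^NY_i\Big\|\ge t\Big)
\le2\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
\]
\end{theorem}

\section{Risk-neutral optimization problem and its SAA problems}
\label{sec:problem}

We study the problem
\begin{equation}
\label{eq:ocp}
\min_{u\in U}\;F(u)=\E[J(u,\xi)]+\psi(u)+(\alpha/2)\|u\|^2
\end{equation}
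and the SAA problem
\begin{equation}
\label{eq:saa}
\min_{u\in U}\;\hat F_N(u)=\EN[J(u,\cdot)]+\psi(u)+(\alpha/2)\|u\|^2 .
\end{equation}
In PDE-constrained optimization, $J(u,\xi)=J_1(y(u,\xi),\xi)$, where $y(u,\xi)$
solves the state equation. For $\varepsilon\ge0$, we define
$\hS^{\varepsilon}=\{\,u\in U\colon\hat F_N(u)\le\hat\vartheta_N^*+\varepsilon\,\}$,
so that $\hS=\hS^0$. By $\hat F_N-F$ we mean the function
$u\mapsto\EN[J(u,\cdot)]-\E[J(u,\xi)]$.

\begin{assumption}
\label{ass:basic}
\begin{enumerate}
\item $J\colon U\times\Xi\to[0,\infty)$ is a Carath\'eodory function.
\item $\alpha>0$, and $\psi\colon U\to[0,\infty]$ is convex and lower
semicontinuous.
\item There is a point $u_0\in U$ with $\psi(u_0)<\infty$ and
$\E[J(u_0,\xi)^2]<\infty$.
\end{enumerate}
\end{assumption}

The infima over controls that occur below are measurable, because they can be
taken over a countable dense subset of the graph of $\psi$ on the set in
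question. We fix $\rho>0$ and define the closed, bounded, convex set
\[
\Vad=\{\,u\in U\colon\psi(u)+(\alpha/2)\|u\|^2\le F(u_0)+\rho\,\}.
\]
It contains $u_0$. Outside of it, both $F$ and $\hat F_N$ exceed $F(u_0)+\rho$.

\begin{assumption}
\label{ass:convex}
There is an open, bounded, convex set $B\supset\Vad$ with the following
properties.
\begin{enumerate}
\item For all $\xi\in\Xi$, $J(\cdot,\xi)$ is Lipschitz continuous on $B$ with
constant $\zeta(\xi)$, and $\E[\zeta^2]<\infty$.
\item There are an orthogonal projection $\Pi$ on $U$ of finite rank $m$ and
integrable functions $\beta,\lambda\colon\Xi\to[0,\infty)$ with
$\E[\beta]<\alpha$ such that for all $\xi\in\Xi$, the function
\[
u\mapsto J(u,\xi)+(\beta(\xi)/2)\|u\|^2+(\lambda(\xi)/2)\|\Pi u\|^2
\]
is convex on $B$.
\end{enumerate}
\end{assumption}

The next assumption is used only for the sharp rates of SAA solutions.

\begin{assumption}
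\label{ass:smooth}
For all $\xi\in\Xi$, $J(\cdot,\xi)$ is differentiable on $B$ and its gradient
is Lipschitz continuous on $B$ with constant $L(\xi)$. Moreover,
$\E[L^2]<\infty$.
\end{assumption}

Assumption~\ref{ass:convex} does not require $\alpha$ to be large. The
following lemma shows that it holds for every $\alpha>0$ in the setting of
\cite[Assumption~3.4]{Milz2022} if $M$ is Lipschitz continuous and has a square
integrable bound.

\begin{lemma}
\label{lem:source}
Let Assumption~\ref{ass:basic} hold, let $B\supset\Vad$ be open, bounded, and
convex, and let $K\colon V\to U$ be a compact linear operator on a Banach space
$V$. Suppose that for all $u,v\in B$ and $\xi\in\Xi$,
\[
\nabla_uJ(u,\xi)=K[M(u,\xi)],\quad
\|M(u,\xi)\|_V\le\zeta_0(\xi),\quad
\|M(u,\xi)-M(v,\xi)\|_V\le\ell(\xi)\|u-v\|,
\]
where $\E[\zeta_0^2]<\infty$ and $\E[\ell]<\infty$. Then
Assumption~\ref{ass:convex} holds. If $\E[\ell^2]<\infty$, then
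Assumption~\ref{ass:smooth} holds as well.
\end{lemma}

\begin{proof}
We take $\zeta=\|K\|\zeta_0$ and $L=\|K\|\ell$. Let $\delta>0$ satisfy
$2\delta\E[\ell]<\alpha$. Since $K$ is compact, there is an orthogonal
projection $\Pi$ of finite rank with $\|K-\Pi K\|\le\delta$. Hence
\begin{equation}
\label{eq:split}
\|K^*w\|_{V^*}\le\delta\|w\|+\|K\|\|\Pi w\|\quad\text{for all}\quad w\in U.
\end{equation}
For $u,v\in B$ and $w=u-v$, Young's inequality gives
\begin{align*}
(\nabla_uJ(u,\xi)-\nabla_uJ(v,\xi),w)
&\ge-\ell(\xi)\|w\|\|K^*w\|_{V^*}\\
&\ge-2\delta\ell(\xi)\|w\|^2-\frac{\|K\|^2\ell(\xi)}{4\delta}\|\Pi w\|^2 .
\end{align*}
With $\beta=2\delta\ell$ and $\lambda=\|K\|^2\ell/(4\delta)$, the function in
Assumption~\ref{ass:convex}~(b) therefore has a monotone gradient.
\end{proof}

\subsection{Finite dimensional subsets}
\label{sec:subsets}

Throughout this subsection, Assumptions~\ref{ass:basic} and~\ref{ass:convex}
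are in force. We define $\mu=(\alpha-\E[\beta])/2>0$ and
$\Lambda=\E[\lambda]+1$. A sample $(\xi^1,\ldots,\xi^N)$ is called
\emph{regular} if
\[
\EN[\beta]\le\alpha-\mu,\quad
\EN[\lambda]\le\Lambda,\quad
\EN[\zeta]\le\E[\zeta]+1,\quad
\hat F_N(u_0)\le F(u_0)+\rho .
\]
By the strong law of large numbers, \wpone\ the sample is regular for all large
$N$.

The set $Z=\Pi(\Vad)$ is a convex subset of an $m$-dimensional space. It is
compact because $\Vad$ is weakly compact. For each integer $k\ge0$, we fix a
$2^{-k}$-net $Z_k\subset Z$ of $Z$ with at most $c2^{km}$ points. For
$u\in\Vad$ and $z\in Z$, let
\[
\Phi(u,z)=F(u)+(\Lambda/2)\|\Pi u-z\|^2,\qquad
\hat\Phi_N(u,z)=\hat F_N(u)+(\Lambda/2)\|\Pi u-z\|^2 .
\]
By Assumption~\ref{ass:convex}, $\Phi(\cdot,z)$ is lower semicontinuous and
strongly convex with parameter $\mu$ on $\Vad$. It thus has a unique minimizer
$\bar u(z)$ over $\Vad$, and we denote its minimal value by $\varphi(z)$. For a
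regular sample, the same is true of $\hat\Phi_N(\cdot,z)$, with minimizer
$\hat u_N(z)$ and minimal value $\hat\varphi_N(z)$. Our deterministic subset is
\[
\Wad=\{\,\bar u(z)\colon z\in Z\,\}.
\]

\begin{lemma}
\label{lem:envelope}
\begin{enumerate}
\item The mappings $\bar u$ and $\varphi$ are Lipschitz continuous with
constants $\Lambda/\mu$ and $\Lambda\diam Z$, respectively. For $z,z'\in Z$,
\[
\varphi(z')-\varphi(z)=\Lambda(z-\Pi\bar u(z),z'-z)+O(\|z'-z\|^2).
\]
\item We have $\vartheta^*=\min_Z\varphi$ and $\sS=\bar u(\argmin_Z\varphi)$.
Each $u\in\sS$ satisfies $u=\bar u(\Pi u)$ and $\varphi(\Pi u)=\vartheta^*$. In
particular, $\sS$ is a nonempty, compact subset of the compact set $\Wad$.
\item For a regular sample, the estimates in \textup{(a)} and the identities in
\textup{(b)} hold for $\hat u_N$, $\hat\varphi_N$, $\hat\vartheta_N^*$, and
$\hS$. In particular, $\hS$ is nonempty and compact.
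\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u=\bar u(z)$ and $u'=\bar u(z')$. By strong convexity,
\[
\mu\|u-u'\|^2\le\Phi(u',z)-\Phi(u,z)+\Phi(u,z')-\Phi(u',z')
=\Lambda(\Pi(u-u'),z-z').
\]
This gives the Lipschitz constant of $\bar u$. Each function $\Phi(v,\cdot)$
with $v\in\Vad$ has Lipschitz constant $\Lambda\diam Z$, and so does their
infimum $\varphi$. Finally,
\[
\varphi(z')-\varphi(z)\le\Phi(u,z')-\Phi(u,z)
=\Lambda(z-\Pi u,z'-z)+(\Lambda/2)\|z'-z\|^2 .
\]
Exchanging $z$ and $z'$ and using the Lipschitz continuity of $\bar u$ gives
the matching lower bound.

(b) Since $F(u)=\min_{z\in Z}\Phi(u,z)$ on $\Vad$, we have
$\vartheta^*=\inf_{\Vad}F=\min_Z\varphi$. If $\varphi(z)=\vartheta^*$, then
$F(\bar u(z))\le\vartheta^*$, so that $\bar u(z)\in\sS$. If $u\in\sS$, then
$u\in\Vad$ and $\Phi(u,\Pi u)=\vartheta^*\le\varphi(\Pi u)$. Hence
$u=\bar u(\Pi u)$ and $\varphi(\Pi u)=\vartheta^*$.

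(c) For a regular sample, $\hat F_N>\hat F_N(u_0)$ outside of $\Vad$, and the
same proof applies.
\end{proof}

Because $\Wad$ is finite dimensional, Lipschitz continuous random fields on it
obey the compact LIL. Let $\cB$ be the set of measurable functions
$\eta\colon\Xi\to\R$ with $\E[\eta]=0$ and $\E[\eta^2]\le1$.

\begin{lemma}
\label{lem:lil}
Let $H$ be a separable Hilbert space and let $X\colon\Wad\times\Xi\to H$ be a
Carath\'eodory mapping. Suppose that $X(u,\cdot)$ is square integrable for each
$u\in\Wad$ and that $X(\cdot,\xi)$ has a square integrable Lipschitz constant
$L_X(\xi)$. Then \wpone, the sequence $(\EN[X]-\E[X])/a_N$ is relatively
compact in $C(\Wad;H)$ and its set of accumulation points is
$\{\,\E[\eta(\xi)X(\cdot,\xi)]\colon\eta\in\cB\,\}$.
\end{lemma}

\begin{proof}
The mapping $X(\cdot,\xi)$ is a square integrable random element of the
separable space $C(\Wad;H)$. Let $\epsilon_1,\epsilon_2,\ldots$ be independent
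random signs, independent of the sample, and let
$T(z)=\sum_{i=1}^N\epsilon_iX(\bar u(z),\xi^i)$. By Theorem~\ref{thm:kuelbs}
and symmetrization, it suffices to show that $\E[\sup_Z\|T\|_H]=O(N^{1/2})$.

For $z\in Z_k$ with $k\ge1$, let $z^-$ be a nearest point of $Z_{k-1}$. Since
$T$ is continuous,
\[
\sup_{z\in Z}\|T(z)\|_H\le\max_{z\in Z_0}\|T(z)\|_H
+\sum_{k\ge1}\max_{z\in Z_k}\|T(z)-T(z^-)\|_H .
\]
The first term has expectation $O(N^{1/2})$. Conditionally on the sample, the
Kahane--Khintchine inequality \cite[Thm.~4.7]{LT} bounds the $L^{m+1}$-norm of
$\|T(z)-T(z^-)\|_H$ by $c2^{-k}(\sum_{i=1}^NL_X(\xi^i)^2)^{1/2}$. The $k$th
maximum therefore has expectation at most $c2^{km/(m+1)}2^{-k}N^{1/2}$. These
bounds are summable over $k$.
\end{proof}

Next we show that $\bar u(z)$ nearly minimizes $\hat\Phi_N(\cdot,z)$, uniformly
in $z$. For a regular sample, we define
\[
e_N(z)=\hat\Phi_N(\bar u(z),z)-\hat\varphi_N(z),\qquad
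\Gamma_N=\sup_{z\in Z}e_N(z),\qquad
\delta_N=\sup_{z\in Z}\|\hat u_N(z)-\bar u(z)\| .
\]
For all other samples, we set $\Gamma_N=1$. Strong convexity yields, for
regular samples,
\begin{equation}
\label{eq:delta}
(\mu/2)\delta_N^2\le\Gamma_N .
\end{equation}

\begin{lemma}
\label{lem:gap}
We have $\Gamma_N=O((\ln N)^2/N)$ \wpone. If Assumption~\ref{ass:smooth} holds,
then $\Gamma_N=O(a_N^2)$ \wpone.
\end{lemma}

\begin{proof}
\emph{Step 1: a bound for fixed $z$.} Let $z\in Z$ and $u=\bar u(z)$. The point
$u$ minimizes the sum of $F_1=\E[J(\cdot,\xi)]$, which is Lipschitz continuous
on $B$, and the convex function
\[
R_z(v)=\psi(v)+I_{\Vad}(v)+(\alpha/2)\|v\|^2+(\Lambda/2)\|\Pi v-z\|^2 .
\]
Hence $0\in\partial F_1(u)+\partial R_z(u)$. Since $U$ is separable and $\zeta$
is integrable, each element of $\partial F_1(u)$ is the expectation of a
measurable selection of $\partial_uJ(u,\cdot)$ \cite[Thm.~2.7.2]{Clarke}. We
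obtain a measurable mapping $g_z\colon\Xi\to U$ with $\|g_z\|\le\zeta$,
$-\E[g_z]\in\partial R_z(u)$, and $g_z(\xi)\in\partial_uJ(u,\xi)$ for almost
all $\xi$. For these $\xi$ and all $w$ with $u+w\in\Vad$,
Assumption~\ref{ass:convex}~(b) and the convexity of $\psi+I_{\Vad}$ give
\begin{align*}
J(u+w,\xi)-J(u,\xi)
&\ge(g_z(\xi),w)-(\beta(\xi)/2)\|w\|^2-(\lambda(\xi)/2)\|\Pi w\|^2,\\
R_z(u+w)-R_z(u)
&\ge-(\E[g_z],w)+(\alpha/2)\|w\|^2+(\Lambda/2)\|\Pi w\|^2 .
\end{align*}
We average the first inequality over a regular sample and add the second. This
yields
\[
\hat\Phi_N(u+w,z)-\hat\Phi_N(u,z)\ge(\EN[g_z]-\E[g_z],w)+(\mu/2)\|w\|^2 .
\]
Minimizing over $w$, we find that \wpone, whenever the sample is regular,
\begin{equation}
\label{eq:pointwise}
e_N(z)\le\frac1{2\mu}\big\|\EN[g_z]-\E[g_z]\big\|^2 .
\end{equation}
Under Assumption~\ref{ass:smooth}, we have $g_z=\nabla_uJ(\bar u(z),\cdot)$ and
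there is no exceptional null set. Lemma~\ref{lem:lil} with $X=\nabla_uJ$ then
proves the second assertion.

\emph{Step 2: a bound on the nets.} Let $z\in Z_k$. For $i\le2^k$, let $Y_i$ be
the random element $g_z(\xi^i)\mathbf{1}\{\zeta(\xi^i)\le2^{k/2}\}$ minus its
mean. We apply Theorem~\ref{thm:pinelis} with $b=2^{1+k/2}$,
$v=2^k\E[\zeta^2]$, and $t=2(m+1)k2^{k/2}$. For all large $k$, the resulting
bound is at most $2\mathrm{e}^{-(m+1)k}$. This is summable over $z\in Z_k$ and
$k$. Moreover, $\sum_k2^kP(\zeta^2>2^k)\le2\E[\zeta^2]$. So \wpone, for all
large $k$, none of the first $2^k$ terms is truncated. The truncation changes
the mean by at most $2^{-k/2}\E[\zeta^2]$. The Borel--Cantelli lemma now shows
that \wpone,
\begin{equation}
\label{eq:net}
\max_{z\in Z_k}\;\max_{2^{k-1}<N\le2^k}\big\|\EN[g_z]-\E[g_z]\big\|
=O(k2^{-k/2}).
\end{equation}

\emph{Step 3: passage to $Z$.} We have
$e_N(z)=(\hat F_N-F)(\bar u(z))+\varphi(z)-\hat\varphi_N(z)$. By
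Lemma~\ref{lem:envelope}, for regular samples $e_N$ has the deterministic
Lipschitz constant $(2\E[\zeta]+1)\Lambda/\mu+2\Lambda\diam Z$. Hence
$\Gamma_N\le\max_{Z_k}e_N+c2^{-k}$. The union of the nets is countable, so
\eqref{eq:pointwise} and \eqref{eq:net} give $\Gamma_N=O(k^22^{-k})$ for
$2^{k-1}<N\le2^k$, \wpone.
\end{proof}

\subsection{Law of the iterated logarithm for SAA optimal values and solution
sets}
\label{sec:lil}

For $\eta\in\cB$ and $u\in B$, let $h_\eta(u)=\E[\eta(\xi)J(u,\xi)]$. By
Lemma~\ref{lem:lil}, the set
\[
\cK=\{\,h_\eta|_{\sS}\colon\eta\in\cB\,\}
\]
is compact in $C(\sS)$, and it is convex. We call $u\in\sS$ \emph{exposed} if
it is the only minimizer of some $h\in\cK$. A unique solution is exposed. So is
each point of a finite set $\sS$ for which the vector $(J(u,\xi))_{u\in\sS}$
has a nonsingular covariance matrix.

Let $f_k\colon U\to(-\infty,\infty]$ be functions, each bounded from below, and
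let $h\in C(\sS)$. We write $f_k\rightsquigarrow h$ if
\begin{enumerate}[label=\textup{(\roman*)}]
\item $f_k\to h$ uniformly on $\sS$, and
\item whenever $f_k(u_k)$ is bounded from above along a subsequence, there is a
further subsequence along which $u_k$ converges in norm to some $u\in\sS$ and
$\liminf f_k(u_k)\ge h(u)$.
\end{enumerate}
In this case, $(f_k)$ epiconverges to the function that equals $h$ on $\sS$ and
$\infty$ elsewhere. Condition (ii) adds the compactness that is needed to pass
to the limit in infima.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:convex} hold, and let
$f_N=(\hat F_N-\vartheta^*)/a_N$. With the constants in \eqref{eq:constants},
the following statements hold \wpone.
\begin{enumerate}
\item Each subsequence of $(f_N)$ has a further subsequence along which
$f_N\rightsquigarrow h$ for some $h\in\cK$. Conversely, for each $h\in\cK$,
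there is a subsequence along which $f_N\rightsquigarrow h$.
\item The sequence $(\hat\vartheta_N^*-\vartheta^*)/a_N$ is bounded, and its
set of accumulation points is $[-\sigma_{\max},\sigma_{\mathrm{mix}}]$.
\item For each sequence $0\le\varepsilon_N\to0$, we have
$\D(\hS^{\varepsilon_N},\sS)\to0$. If $\liminf\varepsilon_N/a_N>\Delta$, then
$\sS\subset\hS^{\varepsilon_N}$ for all large $N$, so that
$\hS^{\varepsilon_N}\to\sS$ in the Hausdorff distance. If
$\limsup\varepsilon_N/a_N<\Delta$, then
$\limsup\D(\sS,\hS^{\varepsilon_N})>0$.
\item Each exposed solution $u$ satisfies $\liminf\D(\hS,\{u\})=0$. If
$\Delta>0$, then no sequence $(u_N)$ with $u_N\in\hS$ for all large $N$
converges.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} using two deterministic lemmas.

\begin{lemma}
\label{lem:epi}
If $f_k\rightsquigarrow h$, then $\inf_Uf_k\to\min_{\sS}h$. If in addition
$\limsup(f_k(u_k)-\inf_Uf_k)\le\tau<\infty$, then $(u_k)$ is relatively compact
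and each of its accumulation points $u$ satisfies $u\in\sS$ and
$h(u)\le\min_{\sS}h+\tau$.
\end{lemma}

\begin{proof}
Condition (i) gives $\limsup\inf_Uf_k\le\min_{\sS}h$. Applying (ii) to
$(1/k)$-minimizers of $f_k$ along an arbitrary subsequence gives
$\liminf\inf_Uf_k\ge\min_{\sS}h$. The second assertion now follows from (ii).
\end{proof}

\begin{lemma}
\label{lem:transfer}
Let Assumptions~\ref{ass:basic} and~\ref{ass:convex} hold. For each $N$ in an
infinite subset of $\mathbb{N}$, let a regular sample of size $N$ and a number
$t_N>0$ be given. Suppose that $t_N\to0$, $\Gamma_N/t_N\to0$, and
$(\hat F_N-F)/t_N\to h$ in $C(\Wad)$. Then
$(\hat F_N-\vartheta^*)/t_N\rightsquigarrow h|_{\sS}$.
\end{lemma}

\begin{proof}
Condition (i) holds because $\sS\subset\Wad$ and $F=\vartheta^*$ on $\sS$. To
verify (ii), suppose that $\hat F_N(u_N)\le\vartheta^*+ct_N$ along a
subsequence. Then $u_N\in\Vad$ for large $N$. Let $z_N=\Pi u_N$ and
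$v_N=\bar u(z_N)\in\Wad$. Strong convexity and the definition of $\Gamma_N$
give
\begin{align*}
\hat F_N(u_N)=\hat\Phi_N(u_N,z_N)
&\ge\hat\varphi_N(z_N)+(\mu/2)\|u_N-\hat u_N(z_N)\|^2\\
&\ge\hat F_N(v_N)-\Gamma_N+(\mu/2)\|u_N-\hat u_N(z_N)\|^2 .
\end{align*}
Consequently,
\begin{equation}
\label{eq:key}
\hat F_N(u_N)-\vartheta^*
\ge\big(F(v_N)-\vartheta^*\big)+(\mu/2)\|u_N-\hat u_N(z_N)\|^2
+t_Nh(v_N)-o(t_N).
\end{equation}
The first two terms on the right-hand side are nonnegative, so both are
$O(t_N)$. Together with \eqref{eq:delta}, this shows that
$F(v_N)\to\vartheta^*$ and $\|u_N-v_N\|\to0$. Since $\Wad$ is compact and $F$
is lower semicontinuous, along a further subsequence both $v_N$ and $u_N$
converge to some $u\in\sS$. Dividing \eqref{eq:key} by $t_N$ and using the
continuity of $h$ completes the proof of (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We fix an outcome for which the sample is eventually regular,
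$\Gamma_N=O((\ln N)^2/N)$, and the conclusion of Lemma~\ref{lem:lil} holds for
$X=J$. These outcomes have probability one.

(a) Since $\Gamma_N/a_N\to0$, this follows from Lemma~\ref{lem:transfer} with
$t_N=a_N$.

(b) By (a) and Lemma~\ref{lem:epi}, the sequence is bounded and its set of
accumulation points is $\{\,\min_{\sS}h\colon h\in\cK\,\}$. As a continuous
image of a compact, convex set, this is a compact interval. For each square
integrable $Y\colon\Xi\to\R$,
\begin{equation}
\label{eq:sd}
\max_{\eta\in\cB}\E[\eta Y]=-\min_{\eta\in\cB}\E[\eta Y]=\sd Y .
\end{equation}
The left endpoint is thus
$\min_{u\in\sS}\min_{\eta\in\cB}h_\eta(u)=-\sigma_{\max}$. The set $\cB$ and
the set of probability measures on $\sS$ are convex and compact in their weak
topologies. The function $(\eta,\nu)\mapsto\int h_\eta\,\mathrm{d}\nu$ is
affine and continuous in each variable. By the minimax theorem \cite{Sion},
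Fubini's theorem, and \eqref{eq:sd}, the right endpoint is
\[
\max_{\eta\in\cB}\min_\nu\int_{\sS}h_\eta\,\mathrm{d}\nu
=\min_\nu\max_{\eta\in\cB}
\E\Big[\eta(\xi)\int_{\sS}J(u,\xi)\,\mathrm{d}\nu(u)\Big]
=\sigma_{\mathrm{mix}} .
\]

(c) Lemma~\ref{lem:transfer} applies to the whole sequence with
$t_N=(a_N+\varepsilon_N)^{1/2}$ and $h=0$. By Lemma~\ref{lem:epi}, every
sequence $u_N\in\hS^{\varepsilon_N}$ is relatively compact and has all its
accumulation points in $\sS$. Hence $\D(\hS^{\varepsilon_N},\sS)\to0$. Next,
(a), Lemma~\ref{lem:epi}, and \eqref{eq:sd} give
\[
\limsup_{N\to\infty}\,\max_{u\in\sS}\frac{\hat F_N(u)-\hat\vartheta_N^*}{a_N}
=\max_{h\in\cK}\,\max_{u,v\in\sS}\big(h(u)-h(v)\big)=\Delta .
\]
This proves the second assertion. Now let
$\tau=\limsup\varepsilon_N/a_N<\Delta$. Choose $h\in\cK$ and $u\in\sS$ with
$h(u)=\min_{\sS}h+\Delta$. If $\D(\sS,\hS^{\varepsilon_N})\to0$, then there are
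points $u_N\in\hS^{\varepsilon_N}$ with $u_N\to u$. Along a subsequence with
$f_N\rightsquigarrow h$, Lemma~\ref{lem:epi} gives $h(u)\le\min_{\sS}h+\tau$,
which is a contradiction.

(d) If $u$ is the only minimizer of $h\in\cK$, then Lemma~\ref{lem:epi} gives
$\D(\hS,\{u\})\to0$ along a subsequence with $f_N\rightsquigarrow h$. Finally,
suppose that $u_N\in\hS$ and $u_N\to u$. By (a) and Lemma~\ref{lem:epi}, $u$
minimizes every $h\in\cK$. Since $\cK=-\cK$, every $h\in\cK$ is constant. Hence
$\Delta=0$.
\end{proof}

\subsection{Almost sure rates for SAA solutions}
\label{sec:rates}

A rate for $\D(\hS,\sS)$ depends on how $F$ grows away from $\sS$. We say that
$F$ has \emph{growth of order $\gamma$} if there is a constant $c_0>0$ with
$F(u)\ge\vartheta^*+c_0\dist(u,\sS)^\gamma$ for all $u$ in a neighborhood of
$\sS$. The solutions need not be isolated. We denote the Moore--Penrose inverse
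of an operator $A$ with closed range by $A^\dagger$.

\begin{theorem}
\label{thm:rates}
Let Assumptions~\ref{ass:basic} and~\ref{ass:convex} hold, and let $F$ have
growth of order $\gamma\ge2$.
\begin{enumerate}
\item We have $\D(\hS,\sS)=O((N^{-1/2}\ln N)^{1/(\gamma-1)})$ \wpone. Under
Assumption~\ref{ass:smooth}, we have $\D(\hS,\sS)=O(a_N^{1/(\gamma-1)})$
\wpone.
\item Let Assumption~\ref{ass:smooth} hold, let $\gamma=2$, and let $\psi$
vanish on a neighborhood of $\sS$. Suppose that each $J(\cdot,\xi)$ is twice
continuously differentiable on $B$ with compact Hessians. Then \wpone,
\begin{equation}
\label{eq:solutionlil}
\limsup_{N\to\infty}\frac{\D(\hS,\sS)}{a_N}
\le\sup\Big\{\,\|\nabla^2F(u)^\dagger\nabla h_\eta(u)\|\colon
\eta\in\cB,\ u\in\argmin_{\sS}h_\eta\,\Big\},
\end{equation}
and equality holds if every solution is exposed.
\end{enumerate}
\end{theorem}

In the setting of Lemma~\ref{lem:source}, the Hessians are compact whenever
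they exist, because the derivative of a compact mapping is compact. The
constraint $u\in\argmin_{\sS}h_\eta$ in \eqref{eq:solutionlil} reflects that
the same sampling error both selects a solution and displaces it.

The second rate in part (a) is attained for every $\gamma\ge2$. Let $U=\R$,
$B=(-2,2)$, $\alpha=2$, $\psi(u)=|u|^\gamma+I_{[-1,1]}(u)$, and
$J(u,\xi)=\max\{6-u^2+\xi u,0\}$, where $\xi$ is a random sign. Then
$\sS=\{0\}$ and $\D(\hS,\sS)=(|\EN[\xi]|/\gamma)^{1/(\gamma-1)}$, and
$\limsup|\EN[\xi]|/a_N=1$ \wpone.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
(a) Let the sample be regular. By Lemma~\ref{lem:envelope}, the derivative of
$\hat\varphi_N-\varphi$ along segments in $Z$ is represented by
$\Lambda\Pi(\bar u(z)-\hat u_N(z))$. Hence $\hat\varphi_N-\varphi$ has
Lipschitz constant $\Lambda\delta_N$.

Let $u_N\in\hS$, $z=\Pi u_N$, and $v=\bar u(z)$. Then $z$ minimizes
$\hat\varphi_N$ and $u_N=\hat u_N(z)$, so that $\|u_N-v\|\le\delta_N$. Let
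$s\in\sS$ be nearest to $v$, and put $d=\|v-s\|$ and $r=\|\Pi v-z\|$. By
Theorem~\ref{thm:main}~(c), the growth condition applies to $v$ for all large
$N$, regardless of the choice of $u_N$. Since $\varphi(\Pi s)=\vartheta^*$ and
$\hat\varphi_N(z)\le\hat\varphi_N(\Pi s)$,
\[
c_0d^\gamma+(\Lambda/2)r^2\le\varphi(z)-\varphi(\Pi s)
\le\Lambda\delta_N\|z-\Pi s\|\le\Lambda\delta_N(d+r).
\]
Thus $c_0d^\gamma\le\Lambda\delta_Nd+(\Lambda/2)\delta_N^2$. It follows that
$d\le\delta_N$ or $d^{\gamma-1}\le3\Lambda\delta_N/(2c_0)$. As
$\dist(u_N,\sS)\le d+\delta_N$ and $\gamma\ge2$, we obtain
$\D(\hS,\sS)=O(\delta_N^{1/(\gamma-1)})$. Both rates now follow from
\eqref{eq:delta} and Lemma~\ref{lem:gap}.

(b) \emph{Step 1: convergence of the Hessians.} We have
$\|\nabla_u^2J(\cdot,\xi)\|\le L(\xi)$ on $B$. By dominated convergence, $F$ is
twice continuously differentiable near $\sS$, and its Hessian is $\alpha$ times
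the identity plus a compact operator. For small $r>0$, let
\[
\omega_r(\xi)=\sup\{\,\|\nabla_u^2J(v,\xi)-\nabla_u^2J(s,\xi)\|\colon
s\in\sS,\ \|v-s\|\le r\,\}.
\]
Since $\sS$ is compact, $\omega_r(\xi)\to0$ as $r\to0$. Since $\omega_r\le2L$,
also $\E[\omega_r]\to0$. The compact operators on $U$ form a separable Banach
space $H$. We apply the strong law of large numbers to
$\nabla_u^2J(\cdot,\xi)$ in $C(\sS;H)$ and to $\omega_r$ for rational $r$. It
shows that \wpone, along every subsequence,
\begin{equation}
\label{eq:hessian}
v_N\to u\in\sS\quad\text{implies}\quad
\|\nabla^2\hat F_N(v_N)-\nabla^2F(u)\|\to0 .
\end{equation}
We fix an outcome as in the proof of Theorem~\ref{thm:main} for which
\eqref{eq:hessian}, part (a), and the conclusion of Lemma~\ref{lem:lil} for
$X=(J,\nabla_uJ)$ hold.

\emph{Step 2: limits along subsequences.} Consider a subsequence along which,
for some $\eta\in\cB$,
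\begin{equation}
\label{eq:joint}
a_N^{-1}\big(\hat F_N-F,\nabla(\hat F_N-F)\big)\to(h_\eta,\nabla h_\eta)
\quad\text{uniformly on}\quad\Wad .
\end{equation}
Let $u_N\in\hS$ be farthest from $\sS$, let $s_N\in\sS$ be nearest to $u_N$,
and put $w_N=(u_N-s_N)/a_N$. Then $\|w_N\|=\D(\hS,\sS)/a_N$, which is bounded
by (a). By Lemmas~\ref{lem:epi} and~\ref{lem:transfer}, along a further
subsequence $u_N$ and $s_N$ converge to some $u\in\argmin_{\sS}h_\eta$. Let
$A=\nabla^2F(u)$. We have $\nabla\hat F_N(u_N)=0$ and $\nabla F(s_N)=0$.
Taylor's formula, \eqref{eq:hessian}, and \eqref{eq:joint} give
\[
Aw_N\to-\nabla h_\eta(u).
\]
The kernel of $A$ is finite dimensional, so we may assume that the orthogonal
projections of $w_N$ onto it converge to some $w$. Since $Aw=0$ and
$\nabla F(s_N)=0$, we have $F(s_N+a_Nw)-\vartheta^*=o(a_N^2)$. Quadratic growth
yields $\dist(s_N+a_Nw,\sS)=o(a_N)$. Therefore
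\[
\|w_N\|=\dist(u_N,\sS)/a_N\le\|w_N-w\|+o(1).
\]
On the other hand, $\|w_N-w\|^2=\|w_N\|^2-\|w\|^2+o(1)$. Hence $w=0$. The
operator $A$ is boundedly invertible on the orthogonal complement of its
kernel, and we conclude that $w_N\to-A^\dagger\nabla h_\eta(u)$.

\emph{Step 3: conclusion.} Each subsequence has a further subsequence that
satisfies \eqref{eq:joint} for some $\eta\in\cB$. Step 2 thus proves
\eqref{eq:solutionlil}. Now let $\eta\in\cB$ and $u\in\argmin_{\sS}h_\eta$, and
suppose that $u$ is the only minimizer of $h_{\eta'}$ on $\sS$, where
$\eta'\in\cB$. For $t\in(0,1)$, let $\eta_t=(1-t)\eta+t\eta'\in\cB$. Then $u$
is the only minimizer of $h_{\eta_t}$ on $\sS$, and \eqref{eq:joint} holds for
$\eta_t$ along some subsequence. Step 2 gives
$\limsup\D(\hS,\sS)/a_N\ge\|\nabla^2F(u)^\dagger\nabla h_{\eta_t}(u)\|$.
Letting $t\to0$ proves the reverse inequality.
\end{proof}

\subsection{Limit distributions}
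\label{sec:clt}

Lemma~\ref{lem:transfer} also applies at the scale $N^{-1/2}$. This determines
the probabilities with which the SAA method selects the various solutions.

\begin{theorem}
\label{thm:clt}
Let Assumptions~\ref{ass:basic} and~\ref{ass:convex} hold. There is a centered
Gaussian random element $G$ of $C(\sS)$ with the same covariance as
$(J(u,\xi))_{u\in\sS}$, and
\[
N^{1/2}(\hat\vartheta_N^*-\vartheta^*)\to\min_{\sS}G
\quad\text{in distribution}.
\]
Suppose in addition that $\sd(J(u,\xi)-J(v,\xi))>0$ for all distinct
$u,v\in\sS$. Then $G$ has a unique minimizer $u_G$ \wpone. If
$\varepsilon_N=o(N^{-1/2})$ is deterministic and $u_N\in\hS^{\varepsilon_N}$ is
measurable, then $u_N\to u_G$ in distribution in $U$.
\end{theorem}

\begin{proof}
A square integrable random function on a compact metric space satisfies the
central limit theorem in the supremum norm if it has a square integrable
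Lipschitz constant and the space has a finite entropy integral
\cite{JainMarcus}. The set $\Wad$ can be covered by $O(r^{-m})$ balls of radius
$r$. Hence $G_N=N^{1/2}(\hat F_N-F)$ converges in distribution in $C(\Wad)$ to
a centered Gaussian element $G$ with the covariance of $J$. By
Lemma~\ref{lem:gap}, $(G_N,N^{1/2}\Gamma_N)\to(G,0)$ in distribution.

By Skorokhod's representation theorem and the transfer theorem
\cite[Thms.~4.30 and~6.10]{Kallenberg}, we can realize $G$ and, for each $N$, a
copy of $(\xi^1,\ldots,\xi^N,u_N)$ on one probability space such that this
convergence holds \wpone. These samples are eventually regular, because
$\Gamma_N=1$ otherwise. Lemma~\ref{lem:transfer} with $t_N=N^{-1/2}$ gives
$N^{1/2}(\hat F_N-\vartheta^*)\rightsquigarrow G|_{\sS}$ \wpone. A continuous
Gaussian process on a compact metric space whose increments all have positive
variance has a unique minimizer \wpone\ \cite[Lem.~2.6]{KimPollard}. Both
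limits now follow from Lemma~\ref{lem:epi}.
\end{proof}

\section{Examples}
\label{sec:examples}

We first consider the three control problems in \cite[Sect.~4]{Milz2022}, under
the hypotheses stated there. For each of them, it is shown there that $J$ is a
Carath\'eodory function and that $\nabla_uJ=K[M]$ with a compact operator $K$.
In view of Lemma~\ref{lem:source}, we only need to estimate moments and the
Lipschitz constant of $M$. Below, $B$ is an open ball containing $\Vad$, and
$u,\tilde u\in B$ are controls with states $y,\tilde y$ and adjoint states
$p,\tilde p$. Constants do not depend on $u$, $\tilde u$, or $\xi$.

\subsection{Boundary and distributed control of semilinear state equations}

Let $D\subset\R^2$ be a bounded Lipschitz domain. The state equations in
\cite[Sects.~4.1 and~4.3]{Milz2022} have the form: find $y\in H^1(D)$ such that
for all $v\in H^1(D)$,
\[
\int_D\kappa(\xi)\nabla y\cdot\nabla v+\big(g(\xi)y+y^3-b(\xi)\big)v
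+\int_{\partial D}\sigma(\xi)yv=\langle A(\xi)u,v\rangle .
\]
Here $\kappa$ and $g$ lie between positive constants, $\sigma\ge0$, and the
linear operators $A(\xi)\colon U\to H^1(D)^*$ are uniformly bounded. In the
boundary control problem, $A=-K^*$ and $J_1(y)=(1/2)\|y-y_d\|_{L^2(D)}^2$. In
the distributed control problem, $\|b(\xi)\|_{L^2(D)}$ is bounded and
$J_1(y)=(1/2)\|\max\{1-y,0\}\|_{L^2(D)}^2$. In both cases, the
$L^2(D)$-gradient of $J_1$ has Lipschitz constant one. The adjoint state solves
the linearized equation with right-hand side $-\nabla J_1(y)$, and $M$ is its
image under a linear operator on $H^1(D)$ that is independent of $u$ and
uniformly bounded in $\xi$.

Let $\theta=1+\|b(\xi)\|_{L^2(D)}$. Strong monotonicity gives
\[
\|y\|_{H^1(D)}+\|p\|_{H^1(D)}\le c\theta,\qquad
\|y-\tilde y\|_{H^1(D)}\le c\|A(\xi)(u-\tilde u)\|_{H^1(D)^*}
\le c\|u-\tilde u\| .
\]
We subtract the adjoint equations and test with $p-\tilde p$. Since $H^1(D)$
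embeds into $L^6(D)$,
\[
\|p-\tilde p\|_{H^1(D)}
\le c\big(\|y-\tilde y\|_{L^2(D)}+\|(y^2-\tilde y^2)\tilde p\|_{L^2(D)}\big)
\le c\theta^2\|u-\tilde u\| .
\]
Thus $J\le c\theta^2$ on $B$, and we can take $\zeta_0=c\theta$ and
$\ell=c\theta^2$. Assumptions~\ref{ass:basic}--\ref{ass:smooth} hold for the
distributed control problem without further hypotheses. They hold for the
boundary control problem if $\E[\|b(\xi)\|_{L^2(D)}^4]<\infty$.

Theorem~\ref{thm:main} also covers nonsmooth objective functions. Consider the
boundary control problem with $J_1(y)=\|y-y_d\|_{L^1(D)}$, and let
$w=\tilde u-u$. The linearization error $\tilde y-y-y_u(u,\xi)w$ solves the
linearized equation with right-hand side
$-3y(\tilde y-y)^2-(\tilde y-y)^3$. Its norm is therefore at most
$c\theta\|K^*w\|_{H^1(D)^*}^2$. Since $J_1$ is convex and Lipschitz continuous,
there is an element $q=q(u,\xi)\in U$ with
\[
J(u+w,\xi)\ge J(u,\xi)+(q,w)-c\theta\|K^*w\|_{H^1(D)^*}^2
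\quad\text{whenever}\quad u+w\in B .
\]
By \eqref{eq:split}, the function in Assumption~\ref{ass:convex}~(b) with
$\beta=4c\delta^2\theta$ and $\lambda=4c\|K\|^2\theta$ has a supporting affine
function at each point of $B$, and so it is convex. For small $\delta$, we have
$\E[\beta]<\alpha$. Moreover, $J\le c\theta$ on $B$, and $\zeta$ can be chosen
constant. Hence Assumptions~\ref{ass:basic} and~\ref{ass:convex} hold if
$\E[\theta^2]<\infty$.

\subsection{Control of a steady Burgers' equation}

In \cite[Sect.~4.2]{Milz2022}, the state and the adjoint state $M=p$ belong to
$H_0^1(0,1)$ and solve
\[
-\kappa(\xi)y''+yy'=b(\xi)+u,\qquad-\kappa(\xi)p''-yp'=y_d-y,
\]
where the control is extended by zero to $(0,1)$. The scalar $\kappa$ lies
between positive constants and $b$ is bounded in $L^2(0,1)$. Testing the state
equation with $y$ gives $\|y\|_{H_0^1(0,1)}\le c$.

Let $a$ be a bounded function, let $f\in L^2(0,1)$, and let $v\in H_0^1(0,1)$
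solve $-\kappa v''-av'=f$. By Rolle's theorem, $v'$ has a zero. Gronwall's
inequality then yields
\begin{equation}
\label{eq:gronwall}
\|v'\|_{L^\infty(0,1)}
\le\kappa^{-1}\exp\big(\kappa^{-1}\|a\|_{L^1(0,1)}\big)\|f\|_{L^1(0,1)} .
\end{equation}
By the Fredholm alternative, this equation is solvable for each $f$. Estimate
\eqref{eq:gronwall} shows that $\|p'\|_{L^\infty(0,1)}\le c$. The difference
$w=y-\tilde y$ solves $-\kappa w''+(aw)'=u-\tilde u$ with
$a=(y+\tilde y)/2$. We test this equation with the solution $v$ for $f=w$ and
obtain
\[
\|w\|_{L^2(0,1)}^2=(u-\tilde u,v)_{L^2(0,1)}
\le c\|u-\tilde u\|\|w\|_{L^2(0,1)} .
\]
Finally, $-\kappa(p-\tilde p)''-y(p-\tilde p)'=w(\tilde p'-1)$. Another
application of \eqref{eq:gronwall} gives
$\|p-\tilde p\|_{H_0^1(0,1)}\le c\|u-\tilde u\|$. Thus $J$ is bounded on
$B\times\Xi$, and $\zeta_0$ and $\ell$ are constant.
Assumptions~\ref{ass:basic}--\ref{ass:smooth} hold without further hypotheses.

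\subsection{A control problem with a circle of solutions}

Let $U=L^2(0,\pi)$, $\alpha=4$, $\psi=0$, and
$\phi_k(t)=(2/\pi)^{1/2}\sin(kt)$. Let $\xi=(\cos\theta,\sin\theta)$, where
$\theta$ is uniformly distributed on $[0,2\pi]$. The state
$y\in H_0^1(0,\pi)$ solves $-y''=u+\xi_1\phi_1+\xi_2\phi_2$. We prescribe the
joint amplitude of its first two modes through
\[
J_1(y)=\big((y,\phi_1)^2+16(y,\phi_2)^2-4\big)^2 .
\]
With $x=((u,\phi_1),(u,\phi_2))$, we have $J(u,\xi)=(|x+\xi|^2-4)^2$.
Assumptions~\ref{ass:basic}--\ref{ass:smooth} hold with the projection $\Pi$
onto the span of $\phi_1$ and $\phi_2$, and
\[
F(u)=8+(|x|^2-1)^2+2\|u-\Pi u\|^2 .
\]
Thus $\sS$ consists of the controls $u_s=\cos(s)\phi_1+\sin(s)\phi_2$, and $F$
has quadratic growth. We compute
\[
J(u_s,\xi)=6-8\cos(\theta-s)+2\cos(2\theta-2s),\qquad
(\nabla_uJ(u_s,\xi),u_s)=-4+4\cos(2\theta-2s).
\]
The variance of $J(u_s,\xi)$ is $34$, while its average over $s$ is
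deterministic. The variance of $J(u_s,\xi)-J(u_{s+r},\xi)$ is
$64(1-\cos r)+4(1-\cos2r)$, with maximum $128$ at $r=\pi$. Each $u_s$ is
exposed by $\eta=\sqrt2\cos(\theta-s)$. On the range of $\Pi$, the Hessian
$\nabla^2F(u_s)$ has the eigenvalue $8$ in the direction $u_s$ and the
eigenvalue $0$ in the tangential direction. Hence the supremum in
\eqref{eq:solutionlil} is at most $\sd(4\cos2\theta)/8=\sqrt2/4$. This value is
attained for $\eta=-\sqrt2\cos(2\theta-2s)$, for which $u_s$ minimizes
$h_\eta$ on $\sS$. We conclude that \wpone,
\[
\liminf_{N\to\infty}\frac{\hat\vartheta_N^*-\vartheta^*}{a_N}=-\sqrt{34},
\qquad
\limsup_{N\to\infty}\frac{\hat\vartheta_N^*-\vartheta^*}{a_N}=0,
\qquad
\limsup_{N\to\infty}\frac{\D(\hS,\sS)}{a_N}=\frac{\sqrt2}{4}.
\]
The SAA solutions accumulate at every point of the circle, and the critical
tolerance for recovering the whole circle is $8\sqrt2\,a_N$.

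\section{Discussion}
\label{sec:discussion}

We have shown that, to first order, the SAA problem behaves like its
restriction to the solution set $\sS$, although the control space is infinite
dimensional and no entropy bound is imposed. The constants in
\eqref{eq:constants} depend only on the covariance of the parameterized
objective function on $\sS$. They do not involve the dimension of the physical
domain or the operator $K$.

The results have four limitations. First, they need hypotheses beyond those of
\cite{Milz2022}. By Appendix~\ref{sec:slow}, no rate holds under those
hypotheses alone, but we do not claim that the square integrability of $\zeta$
is optimal. Second, the statements are asymptotic. Our bounds on the
remainder terms depend on the rank $m$, which in Lemma~\ref{lem:source} grows
as $\alpha$ decreases. Third, Theorem~\ref{thm:main}~(c) does not decide the
borderline case $\varepsilon_N/a_N\to\Delta$. Fourth, when control constraints
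are active, we obtain the optimal order of $\D(\hS,\sS)$ but not its exact
constant.

\appendix
\section{Lack of rates without Lipschitz continuity}
\label{sec:slow}

We show that the Lipschitz continuity of $M$ in Lemma~\ref{lem:source} cannot
be replaced by H\"older continuity, or by any other weaker modulus of
continuity. This is so even if the data are bounded and $F$ is a strongly
convex quadratic function.

\begin{proposition}
\label{prop:slow}
Let $\omega\colon[0,\infty)\to[0,\infty)$ be nondecreasing with
$\omega(t)/t\to\infty$ as $t\to0^+$, and let $0<r_N\to0$. There is a problem
that satisfies the hypotheses of \textup{\cite[Thm.~3.10]{Milz2022}} and has
the following properties. The mappings $J$ and $M$ are bounded,
$F(u)=1+\|u\|^2$, and $\|M(u,\xi)-M(v,\xi)\|_V\le c\,\omega(\|u-v\|)$ for all
$u$, $v$, and $\xi$. Moreover, \wpone\ for all large $N$,
\[
\vartheta^*-\hat\vartheta_N^*\ge r_N
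\quad\text{and}\quad
\dist(u,\sS)^2\ge r_N\quad\text{for all}\quad u\in\hS .
\]
\end{proposition}

\begin{proof}
Let $q(\tau)=\inf_{0<t\le\tau}\omega(t)/t$, which tends to $\infty$ as
$\tau\to0^+$. Choose $t_n\in(0,1/2]$ with $t_n\to0$ and $q(t_n)\ge1$ such that
$t_n^2\ge7r_n$ for all large $n$. Let
$s_n=\max\{t_n^{1/2},q(t_n)^{-1/2}\}$ and $\tau_n=s_nt_n$. Then $s_n\le1$ and
$s_n\to0$.

Let $U=V$ have the orthonormal basis $e_{nj}$, where $n\in\mathbb{N}$ and
$1\le j\le4^n$. The operator defined by $Ke_{nj}=s_ne_{nj}$ is compact and
self-adjoint, and $\|K\|\le1$. Fix a smooth function $\chi\colon\R\to[0,1]$
with $\chi(0)=1$ and $\chi=0$ on $[1/4,\infty)$, and define
\[
b_{nj}(w)=2t_n^2\,\chi\big(\|w-\tau_ne_{nj}\|^2/\tau_n^2\big).
\]
These functions have disjoint supports, because
$(\tau_n^2+\tau_k^2)^{1/2}>(\tau_n+\tau_k)/2$. They satisfy
$\|\nabla b_{nj}\|\le c\tau_n/s_n^2\le ct_n^{1/2}$ and
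$\|\nabla^2b_{nj}\|\le c/s_n^2$. Since $s_n^{-2}\le q(t_n)$ and
$\tau_n\le t_n$,
\begin{equation}
\label{eq:modulus}
\|\nabla b_{nj}(w)-\nabla b_{nj}(w')\|
\le c\,q(t_n)\min\{\|w-w'\|,\tau_n\}\le c\,\omega(\|w-w'\|).
\end{equation}

Let $\xi=(\xi_{nj})$ consist of independent random signs, let $\alpha=2$ and
$\psi=0$, and define
\[
J(u,\xi)=1+\sum_{n,j}\xi_{nj}b_{nj}(Ku),\qquad
M(u,\xi)=\sum_{n,j}\xi_{nj}\nabla b_{nj}(Ku).
\]
Both series converge uniformly, since the supports are disjoint and $t_n\to0$.
Hence $J$ and $M$ are bounded Carath\'eodory mappings, $J\ge1/2$, and
$\nabla_uJ=K[M]$. At most two terms contribute to $M(u,\xi)-M(v,\xi)$, so
\eqref{eq:modulus} gives the asserted modulus of continuity. Each
$J(\cdot,\xi)$ is weakly sequentially continuous, so all SAA problems have
solutions. With the state equation $y=u$, the hypotheses of
\cite[Thm.~3.10]{Milz2022} are satisfied. We have $F(u)=1+\|u\|^2$,
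$\vartheta^*=1$, and $\sS=\{0\}$.

The probability that no index $j\le4^N$ satisfies $\xi_{Nj}^i=-1$ for all
$i\le N$ is $(1-2^{-N})^{4^N}\le\exp(-2^N)$. By the Borel--Cantelli lemma,
\wpone\ such an index exists for all large $N$. For this index,
\[
\hat\vartheta_N^*\le\hat F_N(t_Ne_{Nj})=1-2t_N^2+t_N^2\le1-7r_N .
\]
If $b_{nj}(Ku)\ne0$, then $(u,e_{nj})>t_n/2$, and hence
$b_{nj}(Ku)\le2t_n^2\le8\|u\|^2$. Therefore $\hat F_N(u)\ge1-7\|u\|^2$ for all
$u\in U$, and each SAA solution satisfies $\|u\|^2\ge r_N$.
\end{proof}

\end{document}
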